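# On diffusion samplers and their training losses: On-policy certificates with dimension-free estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for unnormalised densities are commonly trained with the trajectory balance or log-variance loss, evaluated on their own trajectories. We determine conditions under which a small value of this loss proves that the sampler is accurate. Existing certificates require samples from the target, a coverage assumption or a bound on every trajectory, and a motivating example shows that the on-policy loss can tend to zero while half of a Gaussian target is missed. We prove that, for an $\alpha$-strongly log-concave target with no smoothness and an $L$-Lipschitz learned drift, the Kullback–Leibler divergence is at most $(1+L)^2/(2\alpha)$ times the loss. The constant is optimal up to a factor of four and depends neither on the dimension nor on the step size. A clipped version of the loss is equivalent to the squared Hellinger distance, which gives a finite-sample certificate from a dimension-free number of density evaluations. The results extend to a class of multimodal targets. Finally, for $N$-step samplers we remove all regularity assumptions on the learned drift, at the cost of one further observable term and a factor $\sqrt N$ that is optimal up to a logarithm.

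## 1 Introduction

Diffusion samplers approximate a density $\pi\propto e^{-V}$ by the terminal law of a stochastic differential equation (SDE) with a learned drift (Tzen & Raginsky, 2019; Zhang & Chen, 2022; Vargas et al., 2023). No samples from $\pi$ are available for training. A standard objective is therefore the fluctuation of the logarithmic importance weight of a trajectory. It is called the log-variance loss in stochastic control (Nüsken & Richter, 2021) and the trajectory balance loss for generative flow networks, or GFlowNets (Whitammer et al., 2022; Sendera et al., 2024).

The loss vanishes only at the exact sampler. The meaning of a small positive value is less clear, because a loss evaluated on the sampler's own trajectories does not see the regions that the sampler avoids. Recent work obtains error bounds by adding information about those regions: a bound on every trajectory, samples from the target (Lei et al., 2026), or coverage of the target by the training distribution (Hu et al., 2026). This leaves the following question open.

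*Can the error of a diffusion sampler be certified from its own trajectories alone, with constants that do not grow with the dimension?*

We answer it affirmatively, starting from an idea of Bruno et al. (2025). In their analysis of generative models trained on data, the exact backward process is coupled, through a common Brownian motion, to an auxiliary process driven by the learned score. The true score contributes only monotonicity, the learned score contributes only Lipschitz continuity, and their difference is measured under the known law of the auxiliary process. That difference involves the true score, so its smallness remains an assumption in their work.

We use the same coupling and the same division of assumptions to prove that the error is small from an observable quantity. Move each trajectory of the sampler a fraction $\theta$ of the way towards its exact counterpart. Monotonicity on the side of the target lowers the log-weight by about $\theta$ times the unknown error. Regularity on the side of the sampler shows that the displaced trajectories are still typical of the sampler. If typical trajectories all have nearly the same log-weight, both statements can hold only when the error is small.

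This gives a sharp bound by the on-policy loss (Theorem 5) and a two-sided bound by a bounded statistic (Theorem 7), from which a finite-sample certificate follows (Corollary 8). Theorem 10 treats arbitrary measurable drifts. To the best of our knowledge, these are the first such guarantees for diffusion samplers.

*Notation.* Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$, with augmented filtration $(\mathcal F_t)$ and law $\mathsf W$. We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the standard normal distribution function and $\mathcal L(X)$ for the law of $X$. For a process $v$, set
$$\|v\|^2=\int_0^1|v_t|^2\,dt,\qquad I(v)=\int_0^1\langle v_t,dB_t\rangle+\tfrac12\|v\|^2 .$$
Both quantities are random. The Kullback–Leibler divergence is $\mathrm{KL}$ and the Wasserstein distance of order two is $W_2$. The squared Hellinger distance is $H^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$, so that the total variation distance is at most $\sqrt2H$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change from line to line.

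## 2 Technical Background

Let $V:\mathbb R^d\to(-\infty,\infty]$ and $\pi\propto e^{-V}$. Throughout, $\pi$ has exponential moments of all orders and $\mathrm{KL}(\pi\|\gamma)<\infty$. Both conditions hold for strongly log-concave densities. Define
$$h(x)=V(x)-\tfrac12|x|^2,\qquad Z=\mathbb E\,e^{-h(B_1)},\qquad \mathsf P(d\omega)=Z^{-1}e^{-h(\omega_1)}\,\mathsf W(d\omega).$$
Under $\mathsf P$ the endpoint has law $\pi$, and given the endpoint the path is a Brownian bridge. The exact drift is $u(t,x)=\nabla\log\mathbb E\,e^{-h(x+B_{1-t})}$. The equation
$$dX^*_t=u(t,X^*_t)\,dt+dB_t,\qquad X^*_0=0,$$
has a unique strong solution. Its law is $\mathsf P$, and $v^*_t=u(t,X^*_t)$ satisfies $\|v^*\|<\infty$ and
$$h(X^*_1)+\log Z+I(v^*)=0\quad\text{a.s.}\tag{1}$$
A weak solution with these properties is due to Föllmer (1985); see also Lehec (2013). It is strong by the Yamada–Watanabe theorem, since $u$ is locally Lipschitz on $[0,1)\times\mathbb R^d$.

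A *sampler* is a strong solution of
$$dX_t=b(t,X)\,dt+dB_t,\qquad X_0=0,$$
where $b$ is progressively measurable and $\|b(\cdot,\omega)\|<\infty$ for every continuous path $\omega$. It plays the role of the auxiliary process of Bruno et al. (2025). Its law $\mathsf Q$ is equivalent to $\mathsf W$, with
$$\frac{d\mathsf Q}{d\mathsf W}(\omega)=\exp\Big(\int_0^1\langle b(t,\omega),d\omega_t\rangle-\tfrac12\|b(\cdot,\omega)\|^2\Big)\tag{2}$$
(Liptser & Shiryaev, 2001, Chapter 7). An *$N$-step sampler* is the special case
$$b(t,\omega)=b_k(\omega_{t_k})\quad\text{for }t\in[t_k,t_{k+1}),\qquad t_k=k/N,$$
with measurable maps $b_k:\mathbb R^d\to\mathbb R^d$. This is the Euler–Maruyama scheme, so our bounds need no separate discretisation term.

The *log-weight* of a trajectory is
$$S=h(X_1)+I(b(\cdot,X)).$$
Computing it takes one evaluation of $V$. Its normalised version is $\bar S=S+\log Z=w(X)$, where $w=-\log(d\mathsf P/d\mathsf Q)$. This version is not observable, because $Z$ is unknown.

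Given a guess $z$ for $\log Z$, the on-policy trajectory balance loss is $\mathbb E(S+z)^2$. Its minimum over $z$ is the log-variance loss $\operatorname{Var}S$. We also use the clipped loss
$$\mathsf{Clip}(z)=\mathbb E\big[1\wedge(S+z)^2\big],$$
which remains meaningful when $V$ takes the value $+\infty$. Since $1\wedge y^2\le6.5\,(1-e^{-y/2})^2$, every target and every sampler satisfy
$$\mathsf{Clip}(\log Z)\le13\,H^2(\mathsf P,\mathsf Q).\tag{3}$$
Our subject is the converse direction. By data processing, bounds between $\mathsf P$ and $\mathsf Q$ in KL or Hellinger distance also hold between $\pi$ and $\mathcal L(X_1)$.

For an $N$-step sampler, one more observable quantity will be useful:
$$\Lambda=\frac1N\sum_{k=1}^{N-1}\big|b_k(X_{t_k})-b_{k-1}(X_{t_{k-1}})\big|^2 .$$

## 3 Main Results

We first examine what can be expected for the simplest target.

### 3.1 A Motivating Example: Two Samplers for a Gaussian Target

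Let $d=1$ and $V(x)=\alpha x^2/2$ with $\alpha\in(0,1]$. The following result is proved in Appendix B.

**Theorem 1.**

(a) *For every $L\ge0$, there are samplers whose drifts are affine in $X_t$ with slope $-L$, along which*
$$\frac{\mathrm{KL}(\mathcal L(X_1)\|\pi)}{\operatorname{Var}S}\to\frac{(1+L/2)^2}{2\alpha},\qquad \frac{W_2^2(\mathcal L(X_1),\pi)}{\operatorname{Var}S}\to\frac{(1+L/2)^2}{\alpha^2}.$$

(b) *Let $\alpha=1$. For every $s\in(0,1]$, there is a sampler with smooth drift such that $\operatorname{Var}S\le Cs$ and $\mathbb P(X_1<0)\le Cs$. For every $N$, there is an $N$-step sampler such that*
$$\mathbb E\big[1\wedge\big((S-\log2)^2+\Lambda\big)\big]\le\frac C{\sqrt N},\qquad \mathbb P(X_1<0)\le\frac C{\sqrt N}.$$

**Remark 2.** In part (b) the loss tends to zero while the sampler omits half of the target. Thus even a Gaussian target admits no certificate that is uniform over all samplers. The bound must involve the regularity of the drift or the number of steps.

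### 3.2 General Case

#### 3.2.1 Assumptions for the General Case

We say that Assumption 1 holds if either of the following conditions does. Each defines a number $\alpha\in(0,1]$.

**Assumption 1.a.** The function $V-\frac\alpha2|\cdot|^2$ is convex for some $\alpha\in(0,1]$.

**Assumption 1.b.** We have $\|u(\cdot,0)\|<\infty$, and there are $K,L_u\ge0$ such that, for all $t<1$ and $x,y\in\mathbb R^d$,
$$\langle u(t,x)-u(t,y),x-y\rangle\le K|x-y|^2,\qquad|u(t,x)-u(t,y)|\le L_u|x-y|.$$
In this case we set $\alpha=(1+L_ue^K)^{-2}$.

**Remark 3.** Assumption 1.a permits non-differentiable potentials and hard convex constraints. Assumption 1.b permits multimodal targets. For instance, it holds with $K=L_u=r^2$ for every mixture of identity-covariance Gaussians with means in the centred ball of radius $r$. For such mixtures, constants exponential in $r^2$ are unavoidable (Appendix A).

The next assumption concerns only the learned drift.

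**Assumption 2.** There is $L\ge0$ such that, for every continuous path $\omega$ and every absolutely continuous $\zeta$ with $\zeta_0=0$,
$$\|b(\cdot,\omega+\zeta)-b(\cdot,\omega)\|\le L\|\zeta'\|.$$

**Remark 4.** Since $\sup_t|\zeta_t|\le\|\zeta'\|$, Assumption 2 holds for drifts that are $L$-Lipschitz in the state. In particular, it holds for $N$-step samplers with $L$-Lipschitz maps $b_k$. No regularity in time is needed. After a change of time, it also covers samplers based on the Ornstein–Uhlenbeck process, with $L$ independent of the horizon (Appendix A).

#### 3.2.2 Full Estimates for the General Case

The results below are proved in Appendix C. Set
$$\kappa=(1+L)^2/\alpha .$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\mathbb ES^2<\infty$. Then*
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le\frac\kappa2\operatorname{Var}S,\qquad \mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{\kappa^2}2\operatorname{Var}S,\qquad W_2^2(\mathcal L(X_1),\pi)\le\frac\kappa\alpha\operatorname{Var}S.$$

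**Remark 6.** By Theorem 1(a), the first and third constants are optimal under Assumption 1.a up to a factor of four, for every $L$ and $\alpha$. The second inequality bounds an expectation under the unknown law $\mathsf P$ by one under the known law $\mathsf Q$. If the drift comes from a stochastic optimizer that is independent of $B$ and respects the same $L$, then by convexity the bounds hold for the averaged output law with the expected loss.

A variance cannot be bounded from finitely many samples without information on the tails. Moreover, $\operatorname{Var}S$ is infinite for constrained targets. The next theorem removes both difficulties.

**Theorem 7.** *Let Assumptions 1 and 2 hold. Then*
$$\frac1{13}\inf_z\mathsf{Clip}(z)\le H^2(\mathsf P,\mathsf Q)\le C\kappa\inf_z\mathsf{Clip}(z).$$
*In addition, if $\mathsf{Clip}(z)\le\varepsilon\le1/20000$, then $|z-\log Z|\le2\sqrt\varepsilon+C\kappa\varepsilon$.*

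**Corollary 8.** *Let Assumptions 1 and 2 hold. Let $S_1,S_1',\dots,S_n,S_n'$ be the log-weights of $2n$ independent trajectories, and set*
$$\widehat\delta_n=\frac1n\sum_{i=1}^n1\wedge(S_i-S_i')^2,$$
*where a term equals $1$ if either log-weight is infinite. For every $\tau\in(0,1)$, with probability at least $1-\tau$,*
$$H^2(\mathsf P,\mathsf Q)\le C\kappa\Big(\widehat\delta_n+\frac{\log(2/\tau)}n\Big),\qquad \widehat\delta_n\le C\Big(H^2(\mathsf P,\mathsf Q)+\frac{\log(2/\tau)}n\Big).$$

**Remark 9.** Hence $O(\kappa/\varepsilon)$ evaluations of $V$ distinguish $H^2\le\varepsilon/(C\kappa)$ from $H^2\ge\varepsilon$, in every dimension. The order $1/\varepsilon$ is necessary for tests that see $V$ only at sampled endpoints. To see this, take $b=0$ and compare the target $\gamma$ with its restriction to a half-space of measure $1-2\varepsilon$. The second target has $H^2\ge\varepsilon$, and the two sets of observations coincide except with probability $O(n\varepsilon)$.

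Lipschitz constants of neural networks are hard to verify. Our last result does not use Assumption 2.

**Theorem 10.** *Let Assumption 1 hold, let $X$ be an $N$-step sampler with arbitrary measurable maps $b_k$, and let $\varepsilon\in(0,1]$. Suppose that one of the following holds:*

(i) *$\mathbb E\big[1\wedge\big((S+z)^2+\Lambda\big)\big]\le\varepsilon$ for some $z\in\mathbb R$;*

(ii) *$\operatorname{Var}S\le\varepsilon$, and $|b_k|\le\sqrt N$ for all $k$.*

*Then*
$$H^2(\mathsf P,\mathsf Q)\le C\Big(\frac1\alpha+\sqrt{\frac N\alpha}\,\log\frac{eN}\varepsilon\Big)\varepsilon .$$

**Remark 11.** The statistic in (i) is bounded and observable, and the restriction on $b_k$ in (ii) can be enforced by clipping. By Theorem 1(b), the factor $\sqrt N$ under (i) is optimal up to the logarithm. This factor does not make the bound vacuous. By Lemma 12 below, the Euler scheme with the exact drift satisfies (i) with $\varepsilon=O(1/N)$ for smooth positive targets of finite relative Fisher information. Its certified error then tends to zero.

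## 4 Related Work and Comparison

We compare earlier results by what they require of the loss and what they require of the target.

### 4.1 Assumptions on the Loss

Nüsken & Richter (2021) and Whitammer et al. (2022) show that zero loss implies exact sampling. For GFlowNets on finite graphs, Lei et al. (2026) bound the total variation error when the residual is small on every trajectory. They also give a sample-based certificate, which uses trajectories whose endpoints are drawn from the target. Hu et al. (2026) give a bound in terms of the expected loss and the coverage provided by the training distribution. Brunswic (2026) shows that ratio-type flow matching losses admit no policy-independent bound on general graphs.

These works allow arbitrary rewards. We work in $\mathbb R^d$ and replace their additional information by a structural condition on the target. Table 1 summarises the comparison.

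**Table 1.** Information needed to bound the sampling error.

| Reference | Setting | Quantity that must be small | Observable from the sampler's own runs |
|---|---|---|---|
| Lei et al. (2026) | Finite graphs | Residual on all trajectories, or on target and sampler trajectories | No |
| Hu et al. (2026) | GFlowNets | Expected loss, combined with a coverage coefficient | The loss only |
| Bruno et al. (2025) | Strongly log-concave data | Error against the true score along the auxiliary process | No |
| Theorems 5 and 7 | Assumptions 1 and 2 | On-policy loss | Yes |
| Theorem 10 | Assumption 1, $N$ steps | On-policy loss, with $\Lambda$ in case (i) | Yes |

### 4.2 Assumptions on the Target Distribution

Diagnostics based on the variance of importance weights can fail for general targets (Chatterjee & Diaconis, 2018). Huggins et al. (2020) bound variational errors through moments of the weights, which are exponential moments of the log-weight.

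Closer to our work, Dehaene (2019) relates the variance of the log-density ratio to the KL error of the Laplace approximation of a log-concave posterior, under a smallness condition on third derivatives. The case $b=0$, $\alpha=1$ of Theorem 5 is a variance-based lower deviation bound for convex functions of a Gaussian vector, a phenomenon due to Paouris & Valettas (2018). Both results concern an explicit Gaussian approximation. A diffusion sampler has no tractable terminal density, and with a Lipschitz or measurable drift its path log-density need not satisfy any curvature bound.

Several ingredients of the proofs are classical. Convex combinations of adapted drifts appear in Borell (2000) and Lehec (2013). Synchronous coupling is combined with Girsanov's theorem in Djellout et al. (2004). The proof of Theorem 5 is modelled on the displacement convexity argument of Otto & Villani (2000).

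Our results need a known value of $\alpha$, a fixed diffusion coefficient and fixed backward kernels. They do not assert that training reaches a small loss. The absolute constants in Theorems 7 and 10 are large and have not been optimised, and we do not claim that the dependence on $\kappa$ in Theorem 7 is sharp.

## References

- C. Borell. Diffusion equations and geometric inequalities. *Potential Analysis*, 12, 2000.
- S. Bruno, Y. Zhang, D.-Y. Lim, Ö. D. Akyildiz and S. Sabanis. On diffusion-based generative models and their error bounds: The log-concave case with full convergence estimates. *TMLR*, 2025. arXiv:2311.13584.
- L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.
- G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM Journal on Mathematics of Data Science*, 2025.
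- G. P. Dehaene. A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505, 2019.
- H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Annals of Probability*, 32, 2004.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.
- R. Hu, Y. Chen, Z. Li and L. Huang. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711, 2026.
- J. Huggins, M. Kasprzak, T. Campbell and T. Broderick. Validated variational inference via practical posterior error bounds. *AISTATS*, 2020.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 49, 2013.
- Z. Lei et al. Stable GFlowNets with TV monitoring and probabilistic guarantees. arXiv:2605.01729, 2026.
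- R. Liptser and A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- N. Nüsken and L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. *Partial Differential Equations and Applications*, 2, 2021.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.
- G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46, 2018.
- M. Sendera et al. Improved off-policy training of diffusion samplers. arXiv:2402.05098, 2024.
- B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*, 2019.
- F. Vargas, W. Grathwohl and A. Doucet. Denoising diffusion samplers. *ICLR*, 2023.
- E. S. Whitammer, M. Jain, E. Bengio, C. Sun and Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. arXiv:2201.13259, 2022.
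- Q. Zhang and Y. Chen. Path integral sampler: A stochastic control approach for sampling. *ICLR*, 2022.

# Appendix

## A Additional Discussions about the Assumptions

**Gaussian mixtures.** Let $\pi=\nu*\gamma$, with $\nu$ supported in the centred ball of radius $r$. Then $u(t,x)$ is the mean of the probability measure proportional to $e^{\langle m,x\rangle-t|m|^2/2}\nu(dm)$, and $\nabla u(t,x)$ is its covariance. Hence $|u|\le r$ and $0\preceq\nabla u\preceq r^2I_d$, which gives Assumption 1.b.

For the lower bound, take $d=1$, $\nu=\frac12(\delta_r+\delta_{-r})$ and $b\equiv r$. Then $L=0$, $X_1\sim\mathcal N(r,1)$ and $\bar S=\log2-\log(1+e^{-2rX_1})$. Using $\log(1+y)\le4y^{1/4}$, we obtain
$$\operatorname{Var}S\le16\,\mathbb Ee^{-rX_1}=16e^{-r^2/2}.$$
The total variation error tends to $1/2$ as $r\to\infty$.

**Ornstein–Uhlenbeck samplers.** Let $dY_s=(-Y_s+f(s,Y_s))\,ds+\sqrt2\,dB_s$ on $[0,T]$, with $Y_0\sim\gamma$ and $f$ being $L$-Lipschitz in space. Put $t=e^{2(s-T)}$ and $X_t=\sqrt t\,Y_s$. This is a sampler with drift $f(s,X_t/\sqrt t)/(2\sqrt t)$ for $t\ge e^{-2T}$, and with zero drift before that time. Its drift is $L/(2t)$-Lipschitz. Hardy's inequality $\|\zeta_t/t\|\le2\|\zeta'\|$ then gives Assumption 2 with constant $L$.

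## B Proofs of the Results for the Gaussian Target

### B.1 Preliminary Estimates

The first bound below is a standard discretisation estimate; compare Conforti et al. (2025).

**Lemma 12.** *Suppose that $f=d\pi/d\gamma$ is positive and $C^1$, with $J=\int|\nabla\log f|^2d\pi<\infty$. Then the $N$-step sampler with $b_k=u(t_k,\cdot)$ satisfies*
$$H^2(\mathsf P,\mathsf Q)\le\frac J{4N},\qquad\mathbb E\big[1\wedge(\bar S^2+\Lambda)\big]\le\frac{CJ}N.$$

We also use the following consequence of $q\le2p+2(\sqrt p-\sqrt q)^2$. For every measurable $F$ with values in $[0,1]$,
$$\int F\,d\mathsf Q\le2\int F\,d\mathsf P+4H^2(\mathsf P,\mathsf Q).\tag{4}$$

### B.2 Proof of the Main Result in the Motivating Example

*Proof of Theorem 1.* (a) Set $g(t)=1+L(1-t)$ and $\bar g=1+L/2$. Define $y$ by $y(0)=0$ and $y'=g+(1-\alpha)\bar g/\alpha$. Then $y(1)=\bar g/\alpha$ and $y'-(1-\alpha)y(1)=g$. For $m>0$, take
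$$b(t,X)=my'(t)-L\big(X_t-my(t)\big).$$
Then $X=my+U$, where $dU_t=-LU_t\,dt+dB_t$ and $U_0=0$.

Since $h(x)=-(1-\alpha)x^2/2$, the log-weight is a quadratic polynomial in $m$. Its leading coefficient is deterministic and its constant term is square integrable. The coefficient of $m$ is
$$\int_0^1y'\,dU-(1-\alpha)y(1)U_1=\int_0^1g\,dU=U_1+L\int_0^1U_t\,dt=B_1.$$
Thus $\operatorname{Var}S=m^2+O(m)$.

The variable $X_1$ is Gaussian with mean $m\bar g/\alpha$ and a variance that does not depend on $m$. Its KL divergence from $\pi$ is therefore $m^2\bar g^2/(2\alpha)+O(1)$, and its squared Wasserstein distance is $m^2\bar g^2/\alpha^2+O(1)$. Let $m\to\infty$.

(b) Here $h=0$ and $\mathsf P=\mathsf W$. Let $\pi^\circ(dx)=2\Phi(x/s)\gamma(dx)$, with path law $\mathsf P^\circ$ and exact drift
$$u^\circ(t,x)=\partial_x\log\Phi\big(x/\sqrt{1-t+s^2}\big).$$
The substitution $x=sy$ gives
$$\int\log^2\Phi(x/s)\,\pi^\circ(dx)\le Cs,\qquad\pi^\circ((-\infty,0))\le Cs,\qquad J^\circ\le C/s,\tag{5}$$
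where $J^\circ$ is the quantity $J$ of Lemma 12 for $\pi^\circ$. The sampler with drift $u^\circ$ has law $\mathsf P^\circ$ and log-weight $S=\log2+\log\Phi(X_1/s)$. This proves the first claim.

Now let $s=N^{-1/2}$ and $b_k=u^\circ(t_k,\cdot)$. For this sampler,
$$S-\log2=\log\frac{d\mathsf Q}{d\mathsf P^\circ}(X)+\log\Phi(X_1/s).$$
Lemma 12, applied to $\pi^\circ$, gives $H^2(\mathsf P^\circ,\mathsf Q)\le Cs$. It also bounds the clipped contributions of the first term and of $\Lambda$ by $Cs$. The clipped contribution of the second term and the probability of $\{X_1<0\}$ are at most $Cs$, by (5) and by (4) with $\mathsf P^\circ$ in place of $\mathsf P$. ∎

### B.3 Proof of the Preliminary Results

*Proof of Lemma 12.* The process $v^*_t=\mathbb E[\nabla\log f(X^*_1)\mid\mathcal F_t]$ is a martingale with $\mathbb E|v^*_t|^2\le J$ (Lehec, 2013). Its increments are orthogonal, so $\int\Lambda\,d\mathsf P\le J/N$. By Girsanov's theorem,
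$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac12\sum_{k=0}^{N-1}\int_{t_k}^{t_{k+1}}\mathbb E|v^*_t-v^*_{t_k}|^2dt\le\frac J{2N}.$$
The claims follow from $H^2\le\mathrm{KL}/2$, (3) and (4). ∎

## C Proofs of the Results in the General Case

### C.1 Preliminary Estimates for the General Case

A *control* is a progressively measurable process $v$ with $\|v\|<\infty$ almost surely. For a control, define
$$X^v_t=B_t+\int_0^tv_s\,ds,\qquad a^v=v-b(\cdot,X^v),\qquad\ell(v)=h(X^v_1)+\log Z+I(v).$$
The following lemmas are proved in Appendix C.3.

**Lemma 13.** *For every control $v$, we have $\ell(v)=w(X^v)+I(a^v)$ almost surely. For every measurable $F\ge0$,*
$$\mathbb E\big[F(X^v)e^{-I(a^v)}\big]\le\mathbb EF(X).\tag{6}$$
*In particular, $\mathbb Ee^{-\ell(v)}\le1$.*

The next lemma contains the synchronous coupling. It is the only place where the structure of the target is used.

**Lemma 14.** *Let Assumption 1 hold. There are controls $(v^\theta)_{\theta\in[0,1]}$, with $v^0=b(\cdot,X)$ and $v^1=v^*$, and a finite random variable $R\ge0$ such that, almost surely,*
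$$\ell(v^\theta)\le(1-\theta)\bar S-\tfrac12\theta(1-\theta)R^2\qquad(0<\theta<1),\tag{7}$$
$$\|v^\theta-v^0\|\le\theta R/\sqrt\alpha\qquad(0\le\theta\le1).\tag{8}$$

We abbreviate $X^\theta=X^{v^\theta}$ and $a^\theta=a^{v^\theta}$. Taking $\theta=1/2$ in (7) and using Lemma 13 gives
$$\mathbb E\exp\big(R^2/8-\bar S/2\big)\le1.\tag{9}$$
Also,
$$a^\theta=(v^\theta-v^0)-\big(b(\cdot,X^\theta)-b(\cdot,X)\big).\tag{10}$$
Under Assumption 2, (8) and (10) yield
$$\|a^\theta\|\le\theta\sqrt\kappa\,R.\tag{11}$$

Let $\psi(y)=\max\{-1,\min\{1,y\}\}$, so that $\psi(y)^2=1\wedge y^2$.

**Lemma 15.** *Let Assumption 1 hold, let $\mathsf{Clip}(z)\le\varepsilon$ with $0<\varepsilon\le1/18$, and set $\delta=9\varepsilon$. There is $z'$ with $|z'-z|\le2\sqrt\varepsilon$ such that $Y=S+z'$ satisfies $\mathbb E\psi(Y)=0$ and $\mathbb E\psi(Y)^2\le\delta$. With $\mu=\log Z-z'$, so that $\bar S=Y+\mu$, we have*
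$$\mu\ge-2\delta,\qquad\mathbb E\big[R^2\mathbf 1_{\{Y\le1\}}\big]\le4(\delta+\mu_+),\qquad H^2(\mathsf P,\mathsf Q)\le\tfrac12(\delta+\mu_+).$$

The number $\mu$ measures the mass that the sampler does not see. The next lemma bounds it.

**Lemma 16.** *In the setting of Lemma 15, let $\theta\in(0,1)$ satisfy $0\le\theta\mu\le1/4$, and set $\eta_\theta=\mathbb E[1\wedge\|a^\theta\|^2]$. Then*
$$\theta\mu\le53\,\delta+216\,\eta_\theta .$$

**Lemma 17.** *Every $N$-step sampler with $|b_k|\le\sqrt N$ for all $k$ satisfies $\mathbb E\Lambda\le C\operatorname{Var}S$.*

### C.2 Proof of the Main Results for the General Case

*Proof of Theorem 5.* Let $\mathsf k=\mathbb E\bar S=\mathrm{KL}(\mathsf Q\|\mathsf P)$ and let $0<\theta<1$. The positive part of $\ell(v^\theta)$ is integrable by (7). Since $\mathbb Ee^{-\ell(v^\theta)}\le1$, its negative part is integrable and $\mathbb E\ell(v^\theta)\ge0$. Taking expectations in (7), dividing by $1-\theta$ and letting $\theta\to1$, we obtain
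$$\mathbb ER^2\le2\mathsf k.\tag{12}$$

**Upper bound on $\mathrm{KL}(\mathsf Q\|\mathsf P)$.** By (11) and (12), $I(a^\theta)$ is integrable and
$$0\le\mathbb EI(a^\theta)\le\tfrac12\kappa\theta^2\,\mathbb ER^2.$$
Lemma 13 and (7) then give
$$\mathbb Ew(X^\theta)-\mathsf k\le-\theta\mathsf k-\tfrac12\theta(1-\theta)\mathbb ER^2 .$$
Apply (6) with $F=e^{-\kappa\theta(w-\mathsf k)}$. Jensen's inequality and the last two displays yield
$$\kappa\theta^2\mathsf k-\tfrac12\kappa\theta^3\,\mathbb ER^2\le\log\mathbb Ee^{-\kappa\theta(\bar S-\mathsf k)}.$$
As $\theta\to0$, the right-hand side equals $\frac12\kappa^2\theta^2\operatorname{Var}S+o(\theta^2)$. This follows by dominated convergence, because $\mathbb E\bar S^2<\infty$ and $\mathbb Ee^{-\bar S}=1$. Dividing by $\kappa\theta^2$ and passing to the limit gives $\mathsf k\le\frac\kappa2\operatorname{Var}S$.

**Upper bounds on $\mathrm{KL}(\mathsf P\|\mathsf Q)$ and $W_2$.** By (1), $\ell(v^1)=0$. Lemma 13, (11) and (12) give
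$$\mathrm{KL}(\mathsf P\|\mathsf Q)=-\mathbb Ew(X^*)=\tfrac12\mathbb E\|a^1\|^2\le\kappa\mathsf k.$$
By (8) and (12), $W_2^2(\mathcal L(X_1),\pi)\le\mathbb E\|v^1-v^0\|^2\le2\mathsf k/\alpha$. ∎

*Proof of Theorem 7.* The lower bound is (3). For the upper bound, let $\varepsilon>0$ satisfy $\mathsf{Clip}(z)\le\varepsilon$. Since $H^2\le1\le\kappa$, we may assume $\varepsilon\le1/20000$. By Lemma 15, both remaining claims follow from $\mu\le C\kappa\varepsilon$, and we may assume $\mu\ge\delta$.

By (11) and Lemma 15,
$$\eta_\theta\le\mathbb P(Y>1)+\kappa\theta^2\,\mathbb E\big[R^2\mathbf 1_{\{Y\le1\}}\big]\le\delta+8\kappa\theta^2\mu .$$
Choose $\theta=\min\{1/(3456\kappa),\,1/(4\mu)\}$. Lemma 16 gives
$$\theta\mu\le269\,\delta+1728\,\kappa\theta^2\mu\le269\,\delta+\tfrac12\theta\mu .$$
Hence $\theta\mu\le538\,\delta=4842\,\varepsilon<1/4$. This forces $\theta=1/(3456\kappa)$, and so $\mu\le C\kappa\varepsilon$. ∎

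*Proof of Corollary 8.* Let $\delta_*=\mathbb E\widehat\delta_n$. Conditioning on $S_1'$ shows that $\delta_*\ge\inf_z\mathsf{Clip}(z)$. The inequality $1\wedge(x-y)^2\le2(1\wedge x^2)+2(1\wedge y^2)$ shows that $\delta_*\le4\,\mathsf{Clip}(\log Z)$. Bernstein's inequality for variables in $[0,1]$ gives
$$|\widehat\delta_n-\delta_*|\le\tfrac12\delta_*+C\log(2/\tau)/n$$
with probability at least $1-\tau$. Apply Theorem 7 and (3). ∎

*Proof of Theorem 10.* By Lemma 17, condition (ii) implies (i) with $z=-\mathbb ES$ and with $1\wedge C\varepsilon$ in place of $\varepsilon$. It therefore suffices to treat (i). We may assume $\varepsilon\le1/18$ and, in the notation of Lemma 15, $\mu\ge\delta$. Then $H^2(\mathsf P,\mathsf Q)\le1\wedge\mu$. Set
$$\lambda=\log\frac{eN}\varepsilon,\qquad\rho^2=12(1+\mu)\lambda,\qquad\theta=\min\Big\{\frac\alpha{6912},\ \frac{\sqrt\alpha}{20\lambda\sqrt{N(1+\mu)}},\ \frac1{4\mu}\Big\}.$$

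**Size of the displacement.** By (9) and Markov's inequality,
$$\mathbb P(R\ge\rho,\,Y\le1)\le e^{(1+\mu)/2-\rho^2/8}\le\varepsilon .$$
Thus the event $A=\{R<\rho,\,Y\le1\}$ satisfies $\mathbb P(A^c)\le10\varepsilon$.

Let $\zeta=X^\theta-X$ and $r=\theta\rho/\sqrt\alpha$. Let $\bar\zeta$ be $\zeta$ stopped when $\int_0^t|\zeta_s'|^2ds$ reaches $r^2$. By (8), $\bar\zeta=\zeta$ on $A$. The choice of $\theta$ ensures that $\sigma=2r\sqrt N$ satisfies $\sigma^2\le1/(8\lambda)$.

**Effect on one step.** For $1\le k\le N-1$, define
$$U_k=1\wedge\tfrac1N\big|b_k(X_{t_k})-b_{k-1}(X_{t_{k-1}})\big|^2,\qquad U_k'=1\wedge\tfrac1N\big|b_k(X_{t_k}+\bar\zeta_{t_k})-b_{k-1}(X_{t_{k-1}})\big|^2 .$$
On $[t_{k-1},t_k]$, let $g_t=N\bar\zeta_{t_{k-1}}+\bar\zeta_t'$, and let $g_t=0$ elsewhere. Then $\int_0^1g_t\,dt=\bar\zeta_{t_k}$ and $\|g\|\le r\sqrt N+r\le\sigma$.

Given $\mathcal F_{t_{k-1}}$, the variable $U_k$ is a function of $B_{t_k}-B_{t_{k-1}}$. The variable $U_k'$ is the same function of $B_{t_k}-B_{t_{k-1}}+\int_0^1g_t\,dt$. Girsanov's theorem therefore gives
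$$\mathbb E\big[U_k'e^{-I(g)}\mid\mathcal F_{t_{k-1}}\big]=\mathbb E\big[U_k\mid\mathcal F_{t_{k-1}}\big].$$
The event $I(g)>1$ requires $\int\langle g,dB\rangle>1/2$. By the exponential martingale inequality, its conditional probability is at most $e^{-1/(8\sigma^2)}\le\varepsilon/N$. Consequently,
$$\mathbb E\big[U_k'\mid\mathcal F_{t_{k-1}}\big]\le e\,\mathbb E\big[U_k\mid\mathcal F_{t_{k-1}}\big]+\varepsilon/N.\tag{13}$$

**Sum over the steps.** Let $\chi_k$ be the indicator of $\{\sum_{j<k}U_j<1\}$, which is $\mathcal F_{t_{k-1}}$-measurable. Since $1\wedge\sum_kU_k=1\wedge\Lambda$, we have
$$1\wedge\sum_kU_k'\le(1\wedge\Lambda)+\sum_k\chi_kU_k',\qquad\sum_k\chi_kU_k\le2(1\wedge\Lambda).$$
By (13) and (i), it follows that $\mathbb E[1\wedge\sum_kU_k']\le(2+2e)\varepsilon\le8\varepsilon$.

**Final upper bound.** On $A$, (8) and (10) give
$$1\wedge\|a^\theta\|^2\le\frac{2\theta^2R^2}\alpha+4(1\wedge\Lambda)+4\Big(1\wedge\sum_kU_k'\Big).$$
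With Lemma 15, this yields $\eta_\theta\le46\varepsilon+16\theta^2\mu/\alpha$. By Lemma 16,
$$\theta\mu\le C\varepsilon+3456\,\theta^2\mu/\alpha\le C\varepsilon+\tfrac12\theta\mu,$$
so $\theta\mu\le C\varepsilon$. According to which of its three possible values $\theta$ takes, we obtain
$$\mu\le\frac{C\varepsilon}\alpha,\qquad\frac\mu{\sqrt{1+\mu}}\le C\varepsilon\lambda\sqrt{\frac N\alpha},\qquad\text{or}\qquad1\le C\varepsilon .$$
Since $1\wedge\mu\le\sqrt2\,\mu/\sqrt{1+\mu}$, each case gives the stated bound. ∎

### C.3 Proof of the Preliminary Results for the General Case

*Proof of Lemma 13.* Let $v^{(n)}$ equal $v$ until $\int_0^t|v_s|^2ds$ reaches $n$, and zero afterwards. By Girsanov's theorem, $X^{v^{(n)}}$ is a Brownian motion under the equivalent measure $e^{-I(v^{(n)})}d\mathbb P$. Restricting to $\{\|v\|^2<n\}$ and letting $n\to\infty$ gives
$$\mathbb E\big[F(X^v)e^{-I(v)}\big]\le\mathbb EF(B)\quad\text{for all measurable }F\ge0.\tag{14}$$
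In particular, $\mathcal L(X^v)\ll\mathsf W$. The same localisation allows us to evaluate (2) along $X^v$:
$$\log\frac{d\mathsf Q}{d\mathsf W}(X^v)=\int_0^1\langle b(t,X^v),dB_t+v_t\,dt\rangle-\tfrac12\|b(\cdot,X^v)\|^2=I(v)-I(a^v).$$
Since $w(\omega)=h(\omega_1)+\log Z+\log(d\mathsf Q/d\mathsf W)(\omega)$, the identity follows. Replacing $F$ by $F\,d\mathsf Q/d\mathsf W$ in (14) gives (6). The last claim is (6) with $F=e^{-w}$. ∎

*Proof of Lemma 14.* Note that $\ell(v^0)=\bar S$, and that $\ell(v^1)=0$ by (1).

Under Assumption 1.a, set
$$v^\theta=(1-\theta)v^0+\theta v^1,\qquad\zeta=X^*-X,\qquad R=\sqrt\alpha\,\|\zeta'\|.$$
Then (8) holds with equality. The stochastic integral in $\ell(v^\theta)$ is affine in $\theta$, and $h+\frac{1-\alpha}2|\cdot|^2$ is convex. Therefore
$$\ell(v^\theta)\le(1-\theta)\ell(v^0)+\theta\ell(v^1)-\tfrac12\theta(1-\theta)\big(\|\zeta'\|^2-(1-\alpha)|\zeta_1|^2\big).$$
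Since $|\zeta_1|\le\|\zeta'\|$, this proves (7).

Under Assumption 1.b, let $D_t=b(t,X)-u(t,X_t)$ be the drift error along the sampler, and set $R=\|D\|$. As $u$ is Lipschitz, the equation
$$dX^\theta_t=\big(u(t,X^\theta_t)+(1-\theta)D_t\big)\,dt+dB_t,\qquad X_0^\theta=0,$$
has a unique adapted solution, with $X^0=X$ and $X^1=X^*$. Let $v^\theta$ be its drift. Apply Lemma 13 to the exact sampler, whose drift is $u$ and for which $w=0$. This gives
$$\ell(v^\theta)=I\big((1-\theta)D\big)=(1-\theta)I(D)-\tfrac12\theta(1-\theta)R^2 .$$
The case $\theta=0$ shows that $I(D)=\bar S$, so (7) holds.

Next, $\zeta=X^\theta-X$ satisfies $\zeta_t'=u(t,X^\theta_t)-u(t,X_t)-\theta D_t$. The one-sided bound on $u$ gives $\frac d{dt}|\zeta_t|\le K|\zeta_t|+\theta|D_t|$ almost everywhere. By Grönwall's inequality, $\sup_t|\zeta_t|\le\theta e^KR$. Hence $\|\zeta'\|\le\theta(1+L_ue^K)R$, which is (8). ∎

*Proof of Lemma 15.* Let $s=2\sqrt\varepsilon\le1/2$. For every $y$,
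$$\psi(y+s)\ge\psi(y)+s\mathbf 1_{\{|y|\le1/2\}}.$$
Moreover, $\mathbb P(|S+z|>1/2)\le4\varepsilon\le1/2$ and $|\mathbb E\psi(S+z)|\le\sqrt\varepsilon$. Hence $\mathbb E\psi(S+z+s)\ge0$. In the same way, $\mathbb E\psi(S+z-s)\le0$. By continuity, there is $z'\in[z-s,z+s]$ with $\mathbb E\psi(Y)=0$. As $\psi$ is $1$-Lipschitz, $\mathbb E\psi(Y)^2\le(\sqrt\varepsilon+s)^2=\delta$.

Let $p=\mathbb P(Y>1)\le\delta\le1/2$. On $\{Y\le1\}$ we have $Y\le\psi(Y)$, and $\mathbb E[\psi(Y)\mathbf 1_{\{Y\le1\}}]=-p$. Restricting (9) to this event and using $e^x\ge1+x$, we obtain
$$1\ge(1-p)\Big(1-\frac\mu2\Big)+\frac p2+\frac18\mathbb E\big[R^2\mathbf 1_{\{Y\le1\}}\big].$$
That is,
$$0\le\mathbb E\big[R^2\mathbf 1_{\{Y\le1\}}\big]\le4p+4(1-p)\mu,$$
which gives the first two bounds. The same restriction shows that $\mathbb Ee^{-Y/2}\ge1-p/2$. Therefore
$$H^2(\mathsf P,\mathsf Q)=1-e^{-\mu/2}\,\mathbb Ee^{-Y/2}\le\tfrac12(\mu_++p).\qquad∎$$

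*Proof of Lemma 16.* Define the path functional $f=\psi(w-\mu)$. Then $\mathbb Ef(X)=0$ and $\mathbb Ef(X)^2\le\delta$. Write $f_\theta=f(X^\theta)$, $I=I(a^\theta)$ and $j=\psi(I)$. We bound $\mathbb E(f_\theta+j)$ from both sides.

**Upper bound.** By Lemma 13 and (7),
$$w(X^\theta)-\mu\le(1-\theta)Y-\theta\mu-I.$$
It follows that
$$f_\theta\le(1-\theta)\psi(Y)-\theta\mu-j+52\big(\psi(Y)^2+j^2\big).$$
Indeed, if $|Y|\le1/4$ and $|I|\le1/4$, this follows from the monotonicity of $\psi$, since no clipping occurs on the right. Otherwise, the right-hand side is at least $-9/4+52/16=1$. Taking expectations,
$$\mathbb E(f_\theta+j)\le-\theta\mu+52\,\delta+52\,\mathbb Ej^2.\tag{15}$$

**Lower bound.** Apply (6) with $F=1-f+f^2\ge0$, and use $e^{-I}\ge1-j$. This gives
$$1+\delta\ge1-\mathbb E(f_\theta+j)+\mathbb E\big[f_\theta j+f_\theta^2(1-j)\big].$$
The last integrand is at least $-2j^2$. If $|j|\le1/2$, it is at least $f_\theta j+f_\theta^2/2\ge-j^2/2$. If $|j|>1/2$, it is at least $-|j|\ge-2j^2$. Hence
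$$\mathbb E(f_\theta+j)\ge-\delta-2\,\mathbb Ej^2.\tag{16}$$

Combining (15) and (16) gives $\theta\mu\le53\,\delta+54\,\mathbb Ej^2$. It remains to show that $\mathbb Ej^2\le4\eta_\theta$.

Let $\bar a$ equal $a^\theta$ until $\int_0^t|a^\theta_s|^2ds$ reaches $1$, and zero afterwards. Then $\|\bar a\|\le1$ and $\mathbb E\|\bar a\|^2=\eta_\theta$. By the Itô isometry, $\mathbb EI(\bar a)^2\le2\eta_\theta+\eta_\theta/2$. Finally, $I=I(\bar a)$ outside the event $\{\|a^\theta\|\ge1\}$, which has probability at most $\eta_\theta$. Thus $\mathbb Ej^2\le4\eta_\theta$. ∎

*Proof of Lemma 17.* Assume $\operatorname{Var}S<\infty$. Put $\xi_k=\sqrt N(B_{t_k}-B_{t_{k-1}})$ and $\beta_k=b_k(X_{t_k})/\sqrt N$, so that $|\beta_k|\le1$ and $\Lambda=\sum_k|\beta_k-\beta_{k-1}|^2$. By the Markov property, there are functions $h_k$ such that
$$M_k:=\mathbb E[S\mid\mathcal F_{t_k}]=\sum_{i<k}\Big(\langle\beta_i,\xi_{i+1}\rangle+\tfrac12|\beta_i|^2\Big)+h_k(X_{t_k}).$$
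Orthogonality of martingale increments gives $\sum_{k=1}^{N-1}\mathbb E(M_{k+1}-M_{k-1})^2\le2\operatorname{Var}S$. It therefore suffices to prove, conditionally on $\mathcal F_{t_{k-1}}$, that
$$\mathbb E|\beta_k-\beta_{k-1}|^2\le C\,\mathbb E(M_{k+1}-M_{k-1})^2.\tag{17}$$

Under this conditioning, $\beta_{k-1}$ is constant. Write $x=\xi_k$, $\xi=\xi_{k+1}$ and $\beta(x)=\beta_k-\beta_{k-1}$, so that $|\beta|\le2$. The state $X_{t_{k+1}}$ is a function of $y=x+\beta(x)+\xi$. The terms of $M_{k+1}-M_{k-1}$ that involve $\beta_{k-1}$ sum to $\langle\beta_{k-1},y\rangle$ plus a constant. Hence, for some function $G$,
$$M_{k+1}-M_{k-1}=r(x,y):=\langle\beta(x),y-x\rangle-\tfrac12|\beta(x)|^2-G(y).$$

Let $s(x)^2=\mathbb E_\xi\,r(x,x+\beta(x)+\xi)^2$. The expectation on the right-hand side of (17) is $\|s\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. For every polynomial $q$ of degree at most two, a Gaussian shift and the Cauchy–Schwarz inequality give
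$$\big|\mathbb E_\xi[r(x,x+\xi)q(\xi)]\big|\le s(x)\Big(\mathbb E_\xi\big[q(\xi)^2e^{-\langle\beta,\xi\rangle+|\beta|^2/2}\big]\Big)^{1/2}\le C\,s(x)\,\|q\|_2.\tag{18}$$
The last step uses $|\beta|\le2$ and the hypercontractive bound $\|q\|_{L^4(\gamma)}\le3\|q\|_2$.

The function $G$ is square integrable under a translate of $\gamma$. Thus $g(x)=\mathbb E_\xi G(x+\xi)$ is smooth, with
$$\nabla g(x)=\mathbb E_\xi[G(x+\xi)\,\xi],\qquad\nabla^2g(x)=\mathbb E_\xi\big[G(x+\xi)(\xi\xi^\top-I_d)\big].$$
Substituting $G(x+\xi)=\langle\beta,\xi\rangle-\frac12|\beta|^2-r(x,x+\xi)$ and using (18), we obtain, for almost every $x$,
$$\big|g+\tfrac12|\beta|^2\big|+|\nabla g-\beta|+|\nabla^2g|_{\mathrm{HS}}\le C\,s(x),$$
where $|\cdot|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. The Gaussian Poincaré inequality, applied to $\nabla g$, now gives $\|\beta-\mathbb E\beta\|_2\le C\|s\|_2$. By Gaussian integration by parts and $|\beta|\le2$,
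$$|\mathbb E\nabla g|=|\mathbb E[x\,g(x)]|\le\|g-\mathbb Eg\|_2\le2\|\beta-\mathbb E\beta\|_2+C\|s\|_2\le C\|s\|_2 .$$
Hence $|\mathbb E\beta|\le C\|s\|_2$, and so $\|\beta\|_2\le C\|s\|_2$. This is (17). ∎
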